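\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{mythm}{Theorem}\numberwithin{mythm}{section}
\newtheorem{myprop}[mythm]{Proposition}
\newtheorem{mylemma}[mythm]{Lemma}
\newtheorem{mydef}[mythm]{Definition}
\newtheorem{myassump}[mythm]{Assumption}
\newtheorem{mycor}[mythm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\TAC}{TAC}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Nearly Optimal Calendar Rebalancing\\ for Large Portfolios with Few Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the long-run tracking problem with constant coefficients that describes rebalancing under small proportional transaction costs. Suppose that returns have a bounded number of common factors, that these can be hedged with bounded turnover, and that the residual risk is well conditioned. We prove that the optimal loss is then attained, to any fixed relative accuracy, by trading on a fixed calendar according to a polynomial of recent shocks whose degree does not depend on the number of assets. For polynomially bounded data, this yields a randomized polynomial-time approximation scheme. In the worst case, the degree must grow at least linearly with the number of factors.
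\end{abstract}

\noindent\textbf{Mathematics Subject Classification (2020):} 91G10, 93E20, 68W25.

\noindent\textbf{JEL Classification:} G11, C61.

\noindent\textbf{Keywords:} transaction costs, multiple assets, factor models, calendar rebalancing, approximation scheme

\section{Introduction}

An investor who pays a bid-ask spread has to let her portfolio drift away from its target, and must decide how much of this drift to undo. For one risky asset the answer is a no-trade interval \cite{davis.norman}, which becomes explicit when the spread is small \cite{whalley.wilmott,janecek.shreve}. With exponential utility, independent assets can be handled one by one \cite{liu}.

Correlated assets are much harder, because each of them can serve as a hedge for the others. Small-cost asymptotics lead to an ergodic singular control problem with one state variable per asset \cite{pst,crt}. No general solution is known, and grid methods \cite{muthuraman.kumar,pst} need exponentially many points. Ekren, Liu, and Muhle-Karbe \cite{elm} therefore restrict attention to rules that return to the target at scheduled dates, and find the best schedule in closed form. For one asset this inflates the loss by the factor $(12/\pi)^{1/3}$. For many assets the factor can grow like a power of their number, even in a one-factor market (Section~\ref{ss:full}). The question behind their work thus remains: \emph{can a nearly optimal rebalancing rule for many correlated assets be computed efficiently?}

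We give a positive answer, in the sense of polynomial running time, for the ergodic problem in markets with an approximate factor structure. There are $r$ common factors, hedging them multiplies turnover by at most $\mu$, and the residual risk is within a factor $\kappa$ of a diagonal one (Assumption~\ref{ass}). The covariance of the target portfolio is arbitrary. As in \cite{elm}, we trade on a calendar. However, we do not trade all the way back to the target, but leave a gap that is a polynomial of recent shocks. There are three results.

First, rules of degree
\[
k=O\Big(\delta^{-2}\big[(r+1)\log(2\mu/\delta)+\log\kappa\big]\Big)
\]
are within a factor $1+\delta$ of the best adapted strategy. The number of assets does not appear in this bound.

Second, the coefficients of such a rule solve a convex program. For fixed $r,\mu,\kappa,\delta$, a randomized algorithm finds a $(1+\delta)$-optimal rule and estimates the optimal loss in time polynomial in the dimensions and the magnitude of the data.

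Third, the number of factors determines how much nonlinearity is needed. Linear rules lose at most a factor depending on $r,\mu,\kappa$ alone. Conversely, there are markets with $\kappa=1$ and $\mu=\sqrt r$ in which every rule of degree $k$ loses a factor of order at least $(r/k)^{1/3}$. In particular, no dimension-free degree bound holds for general covariance matrices.

The main difficulty is that proportional costs do not discourage rare bursts of trading, and bursts cannot be reproduced by polynomials of low degree. Our key result, Theorem~\ref{thm:spread}, shows that bursts are of little value in a factor market. We split a shadow price, in the spirit of \cite{cvitanic.karatzas}, into an asset-specific part with controlled drift and a common part of dimension $r$. By the maximal ergodic theorem, the common part usually keeps returning close to its current value, at all horizons at once. Whatever can be gained by trading now can therefore also be gained by trading gradually.

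Several strands of earlier work are related. A mean-field approximation for many assets with proportional costs is developed in \cite{epb}. Neural network methods for singular control are tested numerically in \cite{ahs}. The multilevel Picard scheme of \cite{zhong} has complexity polynomial in the dimension, but for a fixed horizon, bounded control rates, and Lipschitz constants that are uniform in the dimension. Optimizing over linear \cite{moallemi.saglam}, polynomial \cite{bampou.kuhn}, or signature \cite{abs} rules is an established idea. Obtaining $L^1$-approximations from truncated Hermite expansions, with or without prior smoothing, is a standard device in learning theory, compare \cite{kos} and \cite[Theorem E.1]{tikhonov.vasilyan}. We are not aware of an earlier polynomial-time approximation scheme for the present problem with correlated assets.

These results have clear limits. They concern the ergodic problem with constant coefficients, and we do not rederive its link to utility maximization. The exponent in the running time grows with $k$, so we make no claim of practical efficiency. Whether a polynomial-time scheme exists without factor structure is left open.

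Section~\ref{sec:model} sets up the problem and Section~\ref{sec:results} states the results. Examples follow in Section~\ref{sec:examples}, and Appendix~\ref{sec:proofs} contains the proofs.

\paragraph{Notation} The letters $C,c$ denote positive \emph{absolute} constants, whose values may change. For $x\in\R^m$ we write $|x|$ for the Euclidean norm, $|x|_1=\sum_i|x^i|$, and $|x|_Q^2=x^\top Qx$. Superscripts $i,j$ refer to assets and subscripts $s,t$ to time. The $L^a$-norm of a random variable is $\|\cdot\|_a$, and $\|f\|_Q^2=\E|f|_Q^2$ for a random vector $f$.

\section{Model}\label{sec:model}

\subsection{The Tracking Problem}

Let $B$ be a $d$-dimensional Brownian motion on a filtered probability space. The target holdings in $m$ assets follow $\beta B$, where $\beta\in\R^{m\times d}$ is nonzero and has rows $\beta^i$. A \emph{strategy} is an adapted, right-continuous process $L$ of finite variation with $L_t=0$ for $t<0$. It leaves the gap $X_t=\beta B_t-L_t$. Given a positive definite matrix $Q$, the loss of $L$ and the optimal loss are
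\begin{equation}\label{eq:J}
J(L)=\limsup_{T\to\infty}\frac1T\,\E\bigg[\int_0^T|X_t|_Q^2\,dt+\sum_{i=1}^m\int_{[0,T]}|dL^i_t|\bigg],\qquad \lambda=\inf_L J(L).
\end{equation}
Each asset is measured in units for which trading costs one, so asset-specific spreads are covered by rescaling. If all costs are multiplied by $\varepsilon$, Brownian scaling turns the optimal loss into $\varepsilon^{2/3}\lambda$.

Problem~\eqref{eq:J} is the control problem associated with the first corrector equation of \cite[Remark 3.1]{pst} for symmetric costs and trades against cash. It is also the local problem for proportional costs in \cite{crt}. In the notation of \cite{elm}, $Q=\gamma\Sigma/2$ for risk aversion $\gamma$ and return covariance $\Sigma$, and $\beta$ is the diffusion coefficient of the gap between Merton weights and uncontrolled weights.

\subsection{Factor Structure}

\begin{myassump}\label{ass}
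There are an integer $r\ge0$, constants $\mu,\kappa\ge1$, a diagonal matrix $D$ with nonnegative entries, and a matrix $H\in\R^{m\times m}$ of rank at most $r$ such that, for all $x\in\R^m$,
\[
x^\top Dx\le|x|_Q^2,\qquad |x-Hx|_Q^2\le\kappa\,x^\top Dx,\qquad |Hx|_1\le\mu|x|_1 .
\]
\end{myassump}

Here $Hx$ is the factor hedge of the position $x$, and $x^\top Dx$ is its idiosyncratic risk. The second inequality says that hedging leaves only a multiple of this risk. The third bounds the cost of the hedge. Section~\ref{ss:factor} verifies the assumption for standard factor models.

\subsection{Calendar Rules}

\begin{mydef}\label{def:rule}
A \emph{calendar rule of degree $k$} consists of a waiting time $h>0$, a memory $N\ge1$, and a polynomial $f:(\R^d)^N\to\R^m$ of degree at most $k$. Set $\xi_t=(B_{th}-B_{(t-1)h})/\sqrt h$ for integers $t\ge1$, and $\xi_t=0$ otherwise. The rule trades only at the times $h,2h,\ldots$, and does so in such a way that
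\[
X_{th}=f(\xi_t,\ldots,\xi_{t-N+1}).
\]
\end{mydef}

The first $N$ dates do not affect \eqref{eq:J}, so we pass to a stationary description. Let $(\xi_t)_{t\in\mathbb Z}$ be independent standard normal vectors in $\R^d$, and $\cG_t=\sigma(\xi_s:s\le t)$. For a random variable or event $Z$ determined by these shocks, $Z_t$ denotes its shift by $t$ dates, with $Z_0=Z$. Put $\cH=L^2(\cG_0;\R^m)$. An element of $\cH$ has \emph{degree} at most $k$ if it is an $L^2$-limit of polynomials of degree at most $k$ in the shocks.

The target moves by $\zeta=\sqrt h\,\beta\xi_0$ per period. Maintaining the gap $f\in\cH$ requires the trade
\[
\Delta f=\zeta+f_{-1}-f,
\]
whose components we denote by $\Delta^if$. Define
\[
\TAC(f)=\frac1h\sum_{i=1}^m\|\Delta^if\|_1,\qquad F(f)=\|f\|_Q^2+\TAC(f).
\]
Between two dates the gap moves like $\beta B$. Hence the loss of a calendar rule is
\begin{equation}\label{eq:loss}
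J=F(f)+\frac h2\tr(\beta^\top Q\beta).
\end{equation}
For $f=0$ this is the cost rate minimized in \cite[Theorem 3.4]{elm}.

\section{Main Results}\label{sec:results}

We first record that little is lost by using a fine calendar and a long but finite memory.

\begin{myprop}\label{prop:calendar}
Let $h>0$ and $\zeta=\sqrt h\,\beta\xi_0$.
\begin{enumerate}
\item[(i)] $\inf_{\cH}F\le\lambda+\frac h2\tr(\beta^\top Q\beta)$.
\item[(ii)] Let $f\in\cH$ have degree at most $k$ and let $N\ge1$. There is a polynomial $\tilde f$ of degree at most $k$ in $\xi_0,\ldots,\xi_{-N+1}$ with
\[
\|\tilde f\|_Q\le\|f\|_Q,\qquad \TAC(\tilde f)\le\TAC(f)+\frac1{Nh}\sum_{i=1}^m\|f^i\|_2 .
\]
\end{enumerate}
\end{myprop}

\begin{proof}See Section~\ref{pf:calendar}.\end{proof}

An asset is traded in rare bursts if $\|\Delta^if\|_2$ is much larger than $\|\Delta^if\|_1$. To penalize this, we set
\[
F_R(f)=F(f)+\frac1{Rh}\sum_{i=1}^m\|\Delta^if\|_2,\qquad R>1 .
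\]
Both $F$ and $F_R$ are convex, continuous, and coercive on $\cH$, so they attain their minima. The next theorem shows that the penalty is almost free for a value of $R$ that depends neither on the number of assets nor on the calendar.

\begin{mythm}\label{thm:spread}
Suppose Assumption~\ref{ass} holds and let $\delta\in(0,1)$. There is $R=R(r,\mu,\kappa,\delta)\ge3$ with
\[
\log R\le C\delta^{-1}\big[(r+1)\log(2\mu/\delta)+\log\kappa\big]
\]
such that $\min_\cH F_R\le(1+\delta)\min_\cH F$. This holds for every $h>0$ and, more generally than above, for every increment $\zeta\in\cH$ whose components lie in the closed linear span of the shocks.
\end{mythm}

\begin{proof}See Section~\ref{pf:spread}.\end{proof}

Once bursts are under control, smoothing and truncation produce a rule of low degree.

\begin{mylemma}\label{lem:degree}
Let $\zeta$ be as in Theorem~\ref{thm:spread}, $R>1$, $\delta\in(0,1)$, and let $k\ge\delta^{-1}\log R$ be an integer. For each $g\in\cH$ there is $f\in\cH$ of degree at most $k$ with $F(f)\le F_R(g)/(1-\delta)$.
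\end{mylemma}

\begin{proof}See Section~\ref{pf:main}.\end{proof}

Combining these three statements gives the main result. In its second part, arithmetic operations on real numbers, comparisons, square roots, and draws of standard normal variables count as one operation each.

\begin{mythm}\label{thm:main}
There is an absolute constant $C$ with the following property. Suppose Assumption~\ref{ass} holds, let $\delta\in(0,1)$, and set
\begin{equation}\label{eq:k}
k=\Big\lceil C\delta^{-2}\big[(r+1)\log(2\mu/\delta)+\log\kappa\big]\Big\rceil .
\end{equation}
\begin{enumerate}
\item[(i)] Some calendar rule of degree $k$ has loss at most $(1+\delta)\lambda$.
\item[(ii)] Let $\Theta\ge2$ be such that $\tr(\beta\beta^\top)$ and all eigenvalues of $Q$ lie in $[1/\Theta,\Theta]$. There is a randomized algorithm with input $(\beta,Q,\Theta,\delta,k)$ that uses at most $(md\Theta/\delta)^{Ck}$ operations and, with probability at least $9/10$, returns a rule as in (i) and a number $\hat\lambda$ with $|\hat\lambda-\lambda|\le\delta\lambda$. Each trade of the rule can be evaluated within the same bound.
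\end{enumerate}
\end{mythm}

\begin{proof}See Section~\ref{pf:main}.\end{proof}

The benchmark $\lambda$ is taken over all strategies, including reflection at the boundary of any no-trade region. The algorithm is stochastic subgradient descent on the Hermite coefficients of $f$. It does not need to know $H$ or $D$.

Degree one already gives a guarantee that is uniform in the number of assets.

\begin{mycor}\label{cor:linear}
Under Assumption~\ref{ass}, some calendar rule of degree one has loss at most
\[
C\big[(r+1)\log(2\mu)+\log\kappa\big]^{1/3}\lambda .
\]
\end{mycor}

\begin{proof}See Section~\ref{pf:main}.\end{proof}

The dependence on the number of factors cannot be removed.

\begin{myprop}\label{prop:lower}
For each $r\ge1$ there is a market with $m=2^r$ assets that satisfies Assumption~\ref{ass} with $\mu=\sqrt r$ and $\kappa=1$, and in which every calendar rule of degree $k\ge1$ has loss at least $c\,(r/k)^{1/3}\lambda$.
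\end{myprop}

\begin{proof}See Section~\ref{pf:lower}.\end{proof}

In these markets, and for fixed $\delta$, a degree of order $r$ is necessary, whereas \eqref{eq:k} is of order $r\log r$. Corollary~\ref{cor:linear} is likewise sharp up to a logarithmic term.

\section{Examples and Implications}\label{sec:examples}

\subsection{Factor Models}\label{ss:factor}

\paragraph{Pervasive Factors} Consider an approximate factor model \cite{chamberlain.rothschild},
\[
Q=\Phi\Phi^\top+U,\qquad \Phi\in\R^{m\times r},
\]
where the eigenvalues of the residual matrix $U$ lie in $[u,\kappa u]$ for some $u>0$. As is customary \cite{flm}, suppose that the rows of $\Phi$ satisfy $|\Phi^i|\le\phi$ and that the eigenvalues of $\Phi^\top\Phi/m$ are at least $\nu>0$. Take $D=uI$ and let $H$ be the orthogonal projection onto the range of $\Phi$. Then $|x-Hx|_Q^2=|x-Hx|_U^2\le\kappa u|x|^2$. The $i$-th column of $H$ has $\ell_1$-norm at most $\sqrt{mH^{ii}}\le\phi/\sqrt\nu$. So Assumption~\ref{ass} holds with $\mu=\max(1,\phi/\sqrt\nu)$, uniformly in $m$.

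The largest eigenvalue of $Q$ is of order $m$. If $d$, $\tr(\beta\beta^\top)$, and the reciprocal of this trace are polynomially bounded in $m$, then so is the running time in Theorem~\ref{thm:main} for fixed $\delta$. Note that $U$ need not be diagonal and that $\beta$ need not have any factor structure.

\paragraph{Traded Factors} Suppose that $r$ of the assets are futures on the factors. Let the risk of stock and futures positions $(x,x')$ be $|x|_U^2+|\Phi^\top x+x'|_\Omega^2$, where $U,\Omega$ are positive definite and $D_0\preceq U\preceq\kappa D_0$ for a diagonal matrix $D_0$. Then the assumption holds with $H(x,x')=(0,\Phi^\top x+x')$, $D=\mathrm{diag}(D_0,0)$, and $\mu=\max(1,\max_i|\Phi^i|_1)$. The idiosyncratic variances may differ arbitrarily here.

\paragraph{No Factors} Every market satisfies the assumption with $r=0$, $\mu=1$, and $\kappa$ equal to the condition number of its correlation matrix. In the presence of a market factor this number is of order $m$, so this choice only gives a quasi-polynomial running time.

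\subsection{Comparison with Full Rebalancing}\label{ss:full}

Minimizing \eqref{eq:loss} over $h$ for $f=0$ gives an absolute constant times
\begin{equation}\label{eq:full}
\tr(\beta^\top Q\beta)^{1/3}\Big(\sum_i|\beta^i|\Big)^{2/3},
\end{equation}
as in \cite{elm}. Let $\one\in\R^m$ be the vector of ones, $Q=I+\one\one^\top$, and $\beta=(I,\,m^{-1/4}\one)\in\R^{m\times(m+1)}$. Here $r=\mu=\kappa=1$, and \eqref{eq:full} is at least $m^{7/6}$. For each of the two blocks of $\beta$ taken alone, \eqref{eq:full} is at most $Cm$. If the blocks are rebalanced on separate calendars, their gaps are independent and centered, and their costs at most add up. Thus $\lambda\le Cm$. Full rebalancing at the best common frequency therefore loses a factor of at least $cm^{1/6}$, while the factors in Theorem~\ref{thm:main} and Corollary~\ref{cor:linear} do not depend on $m$.

\subsection{Predictable Returns}

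Theorem~\ref{thm:spread} and Lemma~\ref{lem:degree} also apply without any small-cost limit. Consider the discrete-time model of \cite{garleanu.pedersen} with proportional instead of quadratic costs and a long-run average criterion. Expected returns $\alpha\in\cH$ are centered, stationary, and linear in the Gaussian shocks. A stationary position $\vartheta\in\cH$ earns
\[
\E\Big[\alpha^\top\vartheta-\frac\gamma2|\vartheta|_\Sigma^2-|\vartheta-\vartheta_{-1}|_1\Big].
\]
Put $\vartheta^*=(\gamma\Sigma)^{-1}\alpha$. The shortfall relative to the frictionless optimum equals $F(\vartheta^*-\vartheta)$ for $h=1$, $Q=\gamma\Sigma/2$, and $\zeta=\vartheta^*-\vartheta^*_{-1}$. Under Assumption~\ref{ass}, positions of degree \eqref{eq:k} therefore attain the smallest shortfall among stationary positions up to a factor $1+\delta$, whatever the number and persistence of the signals.

\appendix
\section{Proofs}\label{sec:proofs}

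\subsection{Gaussian Estimates}

Let $\Pi_n$ be the orthogonal projection onto the $n$-th Wiener chaos of the shocks. For $0<\rho<1$, let $T_\rho=\sum_{n\ge0}\rho^n\Pi_n$ be the Ornstein--Uhlenbeck operator. These operators act componentwise on vectors. We use the following standard facts \cite[Chapters 4 and 5]{janson}. The operators are self-adjoint, and they commute with time shifts and with conditioning on any subfamily of the shocks. The operator $T_\rho$ is a contraction on each $L^a$, $1\le a\le\infty$, and satisfies Nelson's inequality
\begin{equation}\label{eq:nelson}
\|T_\rho u\|_{1+\rho^{-2}}\le\|u\|_2 .
\end{equation}
Consequently, $\|u\|_4\le3^{k/2}\|u\|_2$ if $u$ has degree at most $k$. H\"older's inequality then gives $\|u\|_2\le3^k\|u\|_1$.

We also need the classical bound
\begin{equation}\label{eq:levelone}
\|\Pi_1u\|_2\le\sqrt a\,\|u\|_1^{1-2/a}\|u\|_2^{2/a},\qquad a\ge2 .
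\end{equation}
Indeed, $\|\Pi_1u\|_2=\E[Zu]$ for a standard normal variable $Z$. As $\|Z\|_a\le\sqrt a$, two applications of H\"older's inequality prove \eqref{eq:levelone}. The choice $a=2\log R$ yields
\begin{equation}\label{eq:leveloneR}
\|\Pi_1u\|_2\le4\sqrt{\log R}\,\big(\|u\|_1+\|u\|_2/R\big),\qquad R\ge3 .
\end{equation}

Finally, let $M=\sum_{n\ge1}c_n\Pi_n$ with $c_1=1$ and $|c_n|\le1$. Since $M\zeta=\zeta$,
\begin{equation}\label{eq:mult}
\|Mf\|_Q\le\|f\|_Q,\qquad \Delta(Mf)=M\Delta f,\qquad f\in\cH .
\end{equation}
Note also that $\Pi_0\Delta f=0$.

\subsection{Proof of Proposition~\ref{prop:calendar}}\label{pf:calendar}

\begin{proof}
(i) Fix a strategy with $J(L)<\infty$. For $t=0,1,\ldots$ set
\[
x_t=\frac1h\int_{(t-1)h}^{th}(\beta B_{th}-L_s)\,ds,
\]
so that $x_0=0$. For $t\ge1$, Jensen's inequality and the independence of Brownian increments give
\begin{equation}\label{eq:disc}
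\E|x_t|_Q^2\le\frac1h\int_{(t-1)h}^{th}\E|X_s|_Q^2\,ds+\frac h2\tr(\beta^\top Q\beta).
\end{equation}
The corresponding trades are
\[
u_t=\sqrt h\,\beta\xi_t+x_{t-1}-x_t=\frac1h\int_{(t-1)h}^{th}(L_s-L_{s-h})\,ds .
\]
By Fubini's theorem, $\sum_{t\le n}|u_t|_1$ is at most the cost paid by $L$ on $[0,nh]$.

Let $f^{(t)}\in\cH$ be obtained from $\E[x_t\mid\xi_1,\ldots,\xi_t]$ by relabeling the shocks so that $\xi_t$ becomes $\xi_0$. Since $\xi_t$ is independent of the information at time $(t-1)h$, the same procedure turns $u_t$ into $\zeta+f^{(t-1)}_{-1}-f^{(t)}$. The average $f=\frac1n\sum_{t=1}^nf^{(t)}$ satisfies
\[
\Delta f=\frac1n\sum_{t=1}^n\big(\zeta+f^{(t-1)}_{-1}-f^{(t)}\big)+\frac1nf^{(n)}_{-1}.
\]
By \eqref{eq:disc} and $J(L)<\infty$ we have $\E|x_n|^2=O(n)$, so the last term tends to zero in $L^1$. Convexity now shows $\limsup_nF(f)\le J(L)+\frac h2\tr(\beta^\top Q\beta)$.

(ii) Let $g^{(n)}=\E[f\mid\xi_0,\ldots,\xi_{-n+1}]$ with $g^{(0)}=\E f$, and set $\tilde f=\frac1N\sum_{n=1}^Ng^{(n)}$. This is a polynomial of degree at most $k$. The conditional expectation of $\Delta f$ given the last $n\ge1$ shocks is $\zeta+g^{(n-1)}_{-1}-g^{(n)}$. Therefore
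\[
\Delta\tilde f=\frac1N\sum_{n=1}^N\E[\Delta f\mid\xi_0,\ldots,\xi_{-n+1}]+\frac1N\big(g^{(N)}-g^{(0)}\big)_{-1},
\]
and both claims follow from Jensen's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:spread}}\label{pf:spread}

\begin{proof}
Multiplying $Q$, $D$, and the objectives by $h$, we may assume $h=1$. Let $\delta\le1/2$ and set
\[
W=\big\lceil\kappa(5\mu/\delta)^{r+1}\big\rceil,\qquad K=W^8,\qquad \eta=W^{-10/\delta},\qquad R=W^3/\eta .
\]
Then $W\ge\max(10,r,\kappa,\mu/\delta)$, $\eta\le W^{-20}$, and $\log R\le12\delta^{-1}\log W$. Write $\Lambda=\min F$ and $\Lambda_R=\min F_R\ge\Lambda$. We prove
\begin{equation}\label{eq:goal}
\Lambda_R\le\Lambda+C\delta\Lambda_R .
\end{equation}
The theorem follows after replacing $\delta$ by a small absolute multiple of it. We may assume $\Lambda_R>0$.

Put $\rho=1-\delta$ and $q=1+\rho^{-2}$, with conjugate exponent $q'=1+\rho^2$. H\"older's inequality gives $\|u\|_{q'}\le\|u\|_1^\theta\|u\|_2^{1-\theta}$ for $\theta=(1-\rho^2)/(1+\rho^2)\ge\delta$. Since $\|u\|_1\le\|u\|_2$, it follows that
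\begin{equation}\label{eq:interp}
\|u\|_{q'}\le\|u\|_1^\delta\,\|u\|_2^{1-\delta}.
\end{equation}

\emph{Step 1: The Shadow Price.} Let $g$ minimize $F_R$. The map $u\mapsto\sum_i(\|u^i\|_1+\|u^i\|_2/R)$ is a continuous norm on $\cH$. By the first-order condition, it has a subgradient $p$ at $\Delta g$ such that
\[
\E[p_1\mid\cG_0]-p=-2Qg .
\]
This subgradient is of the form $p=p'+p''$, where $p',p''\in\cH$, $|p'^i|\le1$, and $\|p''^i\|_2\le1/R$. Moreover, $\E[p^\top\Delta g]$ equals the norm of $\Delta g$. Hence $g$ also minimizes $f\mapsto\|f\|_Q^2+\E[p^\top\Delta f]$, and the minimum is $\Lambda_R$. Evaluate this functional at $\rho^{-1}(T_\rho-\Pi_0)f$ and use \eqref{eq:mult} to obtain
\begin{equation}\label{eq:dual}
\Lambda_R\le\|f\|_Q^2+\rho^{-1}\E\big[(T_\rho p)^\top\Delta f\big],\qquad f\in\cH .
\end{equation}
The task is to find a nearly optimal $f$ for which the last expectation is not much larger than $\TAC(f)$. This is not immediate, because $p''$ is small only in $L^2$.

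Decompose
\[
T_\rho p=y+w+H^\top T_\rho p'',\qquad y=(I-H^\top)T_\rho p,\qquad w=H^\top T_\rho p' .
\]
Then $y+w=T_\rho p'+\psi$ with $\psi=(I-H^\top)T_\rho p''$. The columns of $H$ have $\ell_1$-norm at most $\mu$. Together with \eqref{eq:nelson}, this gives
\begin{equation}\label{eq:yw}
|w^i|\le\mu,\qquad |y^i+w^i|\le1+|\psi^i|,\qquad \|\psi^i\|_q\le2\mu/R .
\end{equation}
Let $\chi=\max_i|(H^\top T_\rho p'')^i|$. By Auerbach's lemma, the range of $H$ has a basis of at most $r$ vectors of unit $\ell_1$-norm in which all columns of $H$ have coordinates bounded by $\mu$. Thus
\begin{equation}\label{eq:chi}
\|\chi\|_2\le\mu r/R\le\delta\eta .
\end{equation}

The drift of $y$ is $b=\E[y_1\mid\cG_0]-y=T_\rho\tilde b$, where $\tilde b=-2(I-H^\top)Qg$. In particular, $\|b^i\|_q\le\|\tilde b^i\|_2$. Given $f\in\cH$, define $x^i=\|f^i\|_2\,\tilde b^i/\|\tilde b^i\|_2$, with $x^i=0$ if $\tilde b^i=0$. By Assumption~\ref{ass},
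\[
\sum_i\|\tilde b^i\|_2\|f^i\|_2=-2\E\big[g^\top Q(x-Hx)\big]\le2\|g\|_Q\sqrt{\kappa\,\E[f^\top Df]}\le2\sqrt{\kappa\Lambda_R}\,\|f\|_Q .
\]
Adding a sufficiently small positive constant to $\|\tilde b^i\|_2$, we obtain numbers $\bar b_i>0$ with
\begin{equation}\label{eq:drift}
\|b^i\|_q\le\bar b_i,\qquad \sum_i\bar b_i\|f^i\|_2\le3\sqrt{\kappa\Lambda_R}\,\|f\|_Q\quad\text{for all }f\in\cH .
\end{equation}
The time scale of asset $i$ is $n_i=\lfloor\eta/\bar b_i\rfloor$. We call the asset \emph{slow} if $n_i\ge1$, and \emph{fast} otherwise. For slow assets, $\eta/2\le n_i\bar b_i\le\eta$.

\emph{Step 2: Recurrence of the Common Part.} A ball of radius $\mu$ in a normed space of dimension at most $r$ can be partitioned into at most $(1+4\mu/\delta)^r\le W$ Borel sets of diameter at most $\delta$. We use this twice. Applied to the range of $H^\top$ with the maximum norm, it partitions the values of $w$ into at most $W$ \emph{cells}. Applied to the columns of $H$ with the $\ell_1$-norm, it partitions the assets into at most $W$ \emph{classes}, such that $|w^i-w^j|\le\delta$ whenever $i$ and $j$ belong to the same class.

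Let $\cE$ be the event that, for some $n\ge1$, fewer than $n/K$ of the vectors $w_0,\ldots,w_{n-1}$ lie in the cell of $w_0$. We claim that
\begin{equation}\label{eq:recur}
\PP(\cE)\le W/K .
\end{equation}
The maximal ergodic theorem \cite[Chapter 2]{petersen} states that $\E[Z\one_A]\ge0$ for integrable $Z$ and $A=\{\sup_{n\ge1}(Z_0+\cdots+Z_{n-1})>0\}$. For a cell $\mathcal C$, take $Z=1/K-\one_{\{w\in\mathcal C\}}$. Then $\PP(\cE,\,w\in\mathcal C)=\PP(A,\,w\in\mathcal C)\le1/K$. Summing over the cells proves \eqref{eq:recur}.

For a slow asset $i$, define
\[
\Xi^i=\E\bigg[\sum_{\nu=0}^{3Kn_i}\Big(|b^i_\nu|+\frac{|\psi^i_\nu|}{n_i}\Big)\,\bigg|\,\cG_0\bigg].
\]
Since $2\mu/R\le\eta/2\le n_i\bar b_i$, the bounds \eqref{eq:yw} and \eqref{eq:drift} imply
\begin{equation}\label{eq:Xi}
\|\Xi^i\|_q\le8Kn_i\bar b_i\le8K\eta .
\end{equation}
We now show that the price bound in \eqref{eq:yw} essentially survives if $y$ and $w$ are evaluated at different dates:
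\begin{equation}\label{eq:key}
|y^i_s+w^i_t|\le1+\delta+\Xi^i_s+2\mu\,\PP(\cE_t\mid\cG_s),\qquad t\le s\le t+n_i .
\end{equation}
Write $n=n_i$. Call a date $\nu\ge s$ eligible if $w_\nu$ lies in the cell of $w_t$, or if $\nu\ge s+2Kn$. The first $n$ eligible dates $\tau_1<\cdots<\tau_n$ are stopping times bounded by $s+3Kn$. Outside $\cE_t$, the cell of $w_t$ is visited at least $2n$ times in $[t,t+2Kn)$, and at most $n$ of these visits precede $s$. In that case all $\tau_l$ are visits to this cell. Hence
\[
|w^i_t-w^i_{\tau_l}|\le\delta+2\mu\one_{\cE_t},\qquad l=1,\ldots,n .
\]
Optional sampling gives
\[
y^i_s+w^i_t=\frac1n\sum_{l=1}^n\E\bigg[(y^i+w^i)_{\tau_l}+(w^i_t-w^i_{\tau_l})-\sum_{\nu=s}^{\tau_l-1}b^i_\nu\,\bigg|\,\cG_s\bigg].
\]
Because the $\tau_l$ are distinct, \eqref{eq:key} follows from \eqref{eq:yw}.

In each class that contains a slow asset, choose a member with the largest time scale as its \emph{representative}. Define the event
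\[
G=\big\{\PP(\cE\mid\cG_0)\le\delta/\mu\big\}\cap\{\chi\le\delta\}\cap\big\{\Xi^j\le\delta\text{ for all representatives }j\big\}\in\cG_0 .
\]
By Markov's inequality, \eqref{eq:chi}, \eqref{eq:recur}, and \eqref{eq:Xi},
\begin{equation}\label{eq:G}
\PP(G^c)\le\frac{\mu W}{\delta K}+\eta+\frac{8WK\eta}{\delta}\le2W^{-6}.
\end{equation}
The union bound runs over classes and not over assets. This is why $m$ does not enter.

\emph{Step 3: Postponing Trades Outside $G$.} We construct $f\in\cH$ with
\begin{equation}\label{eq:postpone}
F(f)\le\Lambda+C\delta\Lambda_R,\qquad \mu\,\E\big[|\Delta f|_1\one_{G^c}\big]+\E\big[\chi|\Delta f|_1\big]\le C\delta\Lambda_R .
\end{equation}
Let $f^*$ minimize $F$, and let $f^\circ=\Pi_1g$ serve as a fallback. By \eqref{eq:leveloneR} and \eqref{eq:mult},
\begin{equation}\label{eq:fallback}
\|f^\circ\|_Q^2\le\Lambda_R,\qquad \sum_i\|\Delta^if^\circ\|_2\le4\sqrt{\log R}\,\Lambda_R\le CW\Lambda_R .
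\end{equation}
Put $Z=f^*-f^\circ$ and $G'=G\cap\{|Z|_Q\le W^2\sqrt{\Lambda_R}\}$. As $\|Z\|_Q^2\le4\Lambda_R$, we have $\PP(G'^c)\le5W^{-4}$. Therefore
\begin{equation}\label{eq:offG}
\E\big[|\Delta f^\circ|_1\one_{G'^c}\big]\le C\Lambda_R/W\le C\delta\Lambda_R/\mu .
\end{equation}
Call the date $t$ good if $G'_t$ occurs. By ergodicity, there are almost surely infinitely many good dates in both directions. Let $\ell$ be the last good date $\le0$, and $\ell'$ the last good date $\le-1$. Set $f=f^\circ+Z_\ell$. This belongs to $\cH$, because $Z_\ell$ is bounded and $\cG_0$-measurable.

Outside $G'$ we have $\Delta f=\Delta f^\circ$. On $G'$,
\[
\Delta f=\Delta f^\circ+Z_{\ell'}-Z=\sum_{\ell'<t\le0}\big(\Delta f^*-\one_{G'^c}\Delta f^\circ\big)_t .
\]
For any $Y\ge0$, stationarity gives
\[
\E\Big[\one_{G'}\sum_{\ell'<t\le0}Y_t\Big]=\sum_{n\ge0}\E\big[Y\one_{\{n\text{ is the first good date}\,\ge0\}}\big]=\E Y .
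\]
Together with \eqref{eq:offG}, this shows $\TAC(f)\le\TAC(f^*)+C\delta\Lambda_R$.

Next, $f=f^*$ on $G'$, and $|f|_Q\le|f^\circ|_Q+W^2\sqrt{\Lambda_R}$ everywhere. On $G\setminus G'$ we also have $W^2\sqrt{\Lambda_R}\le|f^*|_Q+|f^\circ|_Q$. Hence
\[
|f|_Q\le|f^*|_Q+2|f^\circ|_Q\one_{G'^c}+W^2\sqrt{\Lambda_R}\,\one_{G^c}.
\]
The vector $f^\circ$ is centered Gaussian, so $\E|f^\circ|_Q^4\le3\Lambda_R^2$. The Cauchy--Schwarz inequality and \eqref{eq:G} now yield $\|f\|_Q\le\|f^*\|_Q+C\sqrt{\Lambda_R}/W$. This proves the first part of \eqref{eq:postpone}, and in particular $F(f)\le C\Lambda_R$. The second part follows from \eqref{eq:chi}, \eqref{eq:fallback}, \eqref{eq:offG}, and
\[
\E\big[\chi|\Delta f|_1\big]\le\delta\TAC(f)+\|\chi\|_2\sum_i\|\Delta^if^\circ\|_2 .
\]

\emph{Step 4: The Estimate for One Asset.} For $f$ from Step 3, let
\[
v_i=\|\Delta^if\|_1,\qquad v_i'=\E\big[|\Delta^if|\one_{G^c}\big],\qquad \sigma_i=\|f^i\|_2 .
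\]
We claim that
\begin{equation}\label{eq:one}
\E\big[(y^i+w^i)\Delta^if\big]\le(1+6\delta)v_i+4\mu v_i'+CW^{-2}(v_i+\bar b_i\sigma_i).
\end{equation}
Fix $i$ and drop it from the notation. Write $u=\Delta^if$ and
\[
U_t=u_1+\cdots+u_t=(\zeta_1+\cdots+\zeta_t)+f_0-f_t .
\]
Clearly $\|U_t\|_1\le tv$. The sum in parentheses is centered Gaussian with $L^1$-norm at most $tv+2\sigma$, so its $L^2$-norm is at most twice this number. Thus $\|U_t\|_2\le6(tv+\sigma)$.

If the asset is fast, then $\sigma\le\bar b\sigma/\eta$. By \eqref{eq:yw}, the left side of \eqref{eq:one} is at most
\[
v+\frac{12\mu}{R}(v+\sigma)\le v+12W^{-2}(v+\bar b\sigma).
\]

Now let the asset be slow, with time scale $n$. By \eqref{eq:interp} and $n\bar b\le\eta\le1$,
\begin{equation}\label{eq:U}
\bar b\,\|U_t\|_{q'}\le6(\eta v)^\delta(v+\bar b\sigma)^{1-\delta}\le6W^{-10}(v+\bar b\sigma),\qquad 1\le t\le n .
\end{equation}
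Stationarity and $y_t=\E[y_n-\sum_{s=t}^{n-1}b_s\mid\cG_t]$ give
\begin{equation}\label{eq:block}
n\,\E[(y+w)u]=\E\sum_{t=1}^n(y_n+w_t)u_t-\E\sum_{s=1}^{n-1}b_sU_s .
\end{equation}
By \eqref{eq:U}, the last term is at most $6nW^{-10}(v+\bar b\sigma)$ in absolute value.

To treat the first term, match the purchases and sales among $u_1,\ldots,u_n$ in first-in, first-out order. Let $a_{t,s}\ge0$ be the part of the trade at date $t$ that is offset by an opposite trade at date $s>t$. Let $a_t\ge0$ be the part that is still open after date $n$. Then $a_{t,s}$ is $\cG_s$-measurable, $a_t$ is $\cG_n$-measurable, and
\[
|u_t|=a_t+\sum_{s>t}a_{t,s}+\sum_{s<t}a_{s,t},\qquad \sum_ta_t=|U_n| .
\]
The term $y_n$ cancels within each matched pair, so
\begin{equation}\label{eq:fifo}
\sum_t(y_n+w_t)u_t\le\sum_ta_t|y_n+w_t|+\sum_{t<s}a_{t,s}|w_t-w_s| .
\end{equation}
The open parts are controlled by \eqref{eq:key} with $s=n$. For the matched pairs, let $j$ be the representative of the class of $i$. Then
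\[
|w_t-w_s|\le2\delta+|y^j_s+w^j_t|+|y^j_s+w^j_s| .
\]
As $n_j\ge n$, inequality \eqref{eq:key} applies to both absolute values on the right. We use it on $G_s$, and the bound $|w|\le\mu$ elsewhere, to get
\[
|w_t-w_s|\le2+8\delta+2\mu\,\PP(\cE_t\mid\cG_s)+2\mu\one_{G_s^c}.
\]
Consequently, the right side of \eqref{eq:fifo} is at most
\[
\sum_t\big(1+4\delta+2\mu\one_{G^c_t}\big)|u_t|+|U_n|\,\Xi_n+2\mu\Big[\sum_ta_t\,\PP(\cE_t\mid\cG_n)+\sum_{t<s}a_{t,s}\,\PP(\cE_t\mid\cG_s)\Big].
\]
By the measurability of $a_t$ and $a_{t,s}$, the expectation of the square bracket is at most
\[
\sum_t\E\big[|u_t|\one_{\cE_t}\big]=n\,\E\big[|u|\,\PP(\cE\mid\cG_0)\big]\le n(\delta v/\mu+v').
\]
Finally, \eqref{eq:Xi} and \eqref{eq:U} give $\E[|U_n|\Xi_n]\le48nW^{-2}(v+\bar b\sigma)$. Inserting these bounds into \eqref{eq:block} and dividing by $n$ proves \eqref{eq:one}.

\emph{Step 5: Conclusion.} Sum \eqref{eq:one} over the assets and add the contribution of $H^\top T_\rho p''$, which is at most $\E[\chi|\Delta f|_1]$. In view of \eqref{eq:drift}, \eqref{eq:postpone}, and $W^{-2}\sqrt\kappa\le\delta$, we obtain
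\[
\E\big[(T_\rho p)^\top\Delta f\big]\le\TAC(f)+C\delta\Lambda_R .
\]
Now \eqref{eq:dual} and \eqref{eq:postpone} yield $\Lambda_R\le F(f)+C\delta\Lambda_R\le\Lambda+C\delta\Lambda_R$, which is \eqref{eq:goal}.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:degree}, Theorem~\ref{thm:main}, and Corollary~\ref{cor:linear}}\label{pf:main}

\begin{proof}[Proof of Lemma~\ref{lem:degree}]
Let $\rho=1-\delta$ and $f=\sum_{n=1}^k\rho^{n-1}\Pi_ng$. By \eqref{eq:mult}, $\|f\|_Q\le\|g\|_Q$ and
\[
\rho\,\Delta f=T_\rho\Delta g-\sum_{n>k}\rho^n\Pi_n\Delta g .
\]
Hence $\rho\|\Delta^if\|_1\le\|\Delta^ig\|_1+\rho^k\|\Delta^ig\|_2$. The claim follows because $\rho^k\le e^{-\delta k}\le1/R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to consider $\delta\le1/2$ and to obtain errors of size $C\delta\lambda$. Every market admits some $\Theta$, so we treat both parts together. Put $P=md\Theta/\delta$.

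\emph{Step 1: Bounds on $\lambda$.} The rule $f=0$, $h=1$ shows $\lambda\le P^C$. For a lower bound, choose $i$ with $|\beta^i|^2\ge1/(m\Theta)$. Every strategy satisfies
\[
\sqrt{2/\pi}\,|\beta^i|\le\E|L^i_{t+1}-L^i_t|+\E|X^i_t|+\E|X^i_{t+1}| .
\]
Averaging over $t$ gives $\sqrt{2/\pi}\,|\beta^i|\le J(L)+2\sqrt{\Theta J(L)}$. Thus $\lambda\ge P^{-C}$.

\emph{Step 2: Existence.} By Step 1, there is an absolute integer $C_1$ such that $h=P^{-C_1}$ satisfies $h\tr(\beta^\top Q\beta)\le\delta\lambda$. Proposition~\ref{prop:calendar}(i), Theorem~\ref{thm:spread}, and Lemma~\ref{lem:degree} provide $f\in\cH$ of degree at most $k$ with $F(f)\le(1+C\delta)\lambda$. In particular,
\[
\sum_i\|f^i\|_2\le\sqrt{m\Theta}\,\|f\|_Q\le P^C .
\]
Apply Proposition~\ref{prop:calendar}(ii) with $N=\lceil P^{C_2}\rceil$, where $C_2$ is a sufficiently large absolute integer. By \eqref{eq:loss}, the resulting calendar rule $\tilde f$ has loss at most $(1+C\delta)\lambda$. It also satisfies $\E|\tilde f|^2\le P^C$. This proves (i).

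\emph{Step 3: Computation.} Let $\varphi$ be the vector of orthonormal Hermite polynomials of degree at most $k$ in $\xi_0,\ldots,\xi_{-N+1}$. Its length is $n=\binom{dN+k}{k}\le P^{Ck}$. Parametrize rules by $f=\theta\varphi$, where $\theta\in\R^{m\times n}$. Their loss is the convex function
\[
J(\theta)=\tr(\theta^\top Q\theta)+\frac1h\,\E\big|\zeta+\theta(\varphi_{-1}-\varphi)\big|_1+\frac h2\tr(\beta^\top Q\beta).
\]
By Step 2, its minimum over a centered Frobenius ball of known radius $\varrho\le P^C$ is at most $(1+C\delta)\lambda$. A draw of $N+1$ shocks gives the unbiased subgradient
\[
2Q\theta+h^{-1}\operatorname{sign}(\Delta f)\,(\varphi_{-1}-\varphi)^\top .
\]
It takes $P^{Ck}$ operations to compute. Since $\E|\varphi|^2=n$, its second moment on the ball is bounded by a known number $M^2\le P^{Ck}$.

Run projected stochastic subgradient descent for $S$ steps, starting from zero with step size $\varrho/(M\sqrt S)$. The average of the iterates has expected suboptimality at most $\varrho M/\sqrt S$ \cite[Section 2.2]{njls}. For $S=P^{Ck}$, rounded up, this is at most $\delta\lambda/20$. By Markov's inequality, the average has loss at most $(1+C\delta)\lambda$ with probability at least $19/20$.

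The loss of any rule is at least $\lambda$. On the ball, $h^{-1}|\Delta f|_1$ has second moment at most $P^C$. By Chebyshev's inequality, $P^C$ fresh samples therefore determine the loss of the computed rule to within $\delta\lambda$, with probability at least $19/20$. We return this estimate as $\hat\lambda$. Each trade requires two evaluations of $\theta\varphi$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
Choose $h$ with $h\tr(\beta^\top Q\beta)\le\lambda$. Take $R$ from Theorem~\ref{thm:spread} for $\delta=1/2$, and let $g$ minimize $F_R$. Then $F_R(g)\le C\lambda$. By \eqref{eq:leveloneR} and \eqref{eq:mult}, $f=\Pi_1g$ satisfies
\[
\|f\|_Q^2\le C\lambda,\qquad \TAC(f)\le C\sqrt{\log R}\,\lambda .
\]
By Proposition~\ref{prop:calendar}(ii), we may assume that $f$ has finite memory. Replacing $(h,f)$ by $(a^2h,af)$ divides the trading cost in \eqref{eq:loss} by $a$ and multiplies the other two terms by $a^2$. Now take $a=(\log R)^{1/6}$.
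\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{pf:lower}

\begin{proof}
Let the rows of $\Phi\in\R^{m\times r}$ be the $m=2^r$ vectors in $\{-1,1\}^r$, so that $\Phi^\top\Phi=mI$. Set
\[
d=r,\qquad \beta=\Phi/m,\qquad Q=\Phi\Phi^\top+r^{-3}I .
\]
By Section~\ref{ss:factor}, Assumption~\ref{ass} holds with $\mu=\sqrt r$ and $\kappa=1$.

\emph{Step 1: An Upper Bound for $\lambda$.} The factor gap is $Y=\Phi^\top X=B-\Phi^\top L$. On $[0,r)$, buy at rate $v=r^{1/3}$ the asset whose loadings are the signs of the components of $Y$, with $\operatorname{sign}(0)=1$. At time $r$, reset $X$ to zero and start again. Within a cycle, each component solves
\[
dY^l=dB^l-v\operatorname{sign}(Y^l)\,dt,
\]
which has a strong solution \cite{zvonkin}. Its modulus is a reflected Brownian motion with drift $-v$ started at zero. This is stochastically dominated by its stationary exponential law, so $\E(Y^l_t)^2\le1/(2v^2)$. Moreover, $|X_t|_1$ has $L^2$-norm at most $\sqrt{rt}+vt\le2vr$ for $t<r$. The reset therefore costs at most $2v$ per unit of time, and
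\[
\lambda\le\frac r{2v^2}+r^{-3}(2vr)^2+3v\le8r^{1/3}.
\]

\emph{Step 2: A Lower Bound for Polynomial Rules.} Consider a calendar rule of degree $k$. Set
\[
y=\Phi^\top\Pi_1f,\qquad z=y_{-1}+\sqrt h\,\xi_0,\qquad \Gamma=\operatorname{Cov}(z)=\operatorname{Cov}(y)+hI,
\]
and $\sigma^2=\tr(\Gamma)/r$. Then $z-y=\Phi^\top\Pi_1\Delta f$. For $M=\Gamma^{-1/2}$, convexity gives
\[
h\tr(M)=\E\big[z^\top Mz-y^\top My\big]\le2\E\big[z^\top M(z-y)\big]=2\sum_i\E\big[(\Phi Mz)^i\,\Pi_1\Delta^if\big].
\]
Each $(\Phi Mz)^i$ has variance $r$. By \eqref{eq:levelone} with $a=2k$ and $\|\Delta^if\|_2\le3^k\|\Delta^if\|_1$, we have $\|\Pi_1\Delta^if\|_2\le3\sqrt{2k}\,\|\Delta^if\|_1$. Since $\tr(M)\ge r/\sigma$ by Jensen's inequality, it follows that
\[
\TAC(f)\ge c\sqrt{r/k}\,/\sigma .
\]
The other two terms in \eqref{eq:loss} add up to at least $\E|y|^2+hr/2\ge r\sigma^2/2$. Minimizing over $\sigma$, we find that the loss is at least $c\,r^{1/3}(r/k)^{1/3}$. Comparison with Step 1 completes the proof.
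\end{proof}

\end{document}
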